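\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent\textit{Proof.}\ }{\hfill$\square$\par}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\Id}{\bm I}
\newcommand{\X}{\bm X}
\newcommand{\K}{\bm K}
\newcommand{\B}{\bm B}
\newcommand{\kv}{\bm k}
\newcommand{\uv}{\bm u}
\newcommand{\zv}{\bm z}
\newcommand{\yv}{\bm y}
\newcommand{\vt}{\tilde{\bm v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Diag}{\operatorname{Diag}}

\title{Tight Window--Horizon Tradeoffs for\\ Decentralized Volt/VAR Gain Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverters can tune their Volt/VAR gains without communication: Dong and Cui showed that a self-convolution of $2T$ local voltage samples is the exact gradient of a $T$-step system-level cost. This cost is nonconvex, and it has remained open how close to its minimum local learning can get. We answer this question up to constant factors for linearized radial feeders, with exact measurements and loads that are constant within each round. With $n$ local samples per round, the best worst-case ratio of learned cost to optimal cost is $\Theta(1+T/n^2)$. The lower bound allows unlimited rounds, memory, randomization and knowledge of the network. The upper bound comes from a model-free update that multiplies two filtered sums of local voltages and achieves ratio $1.5$ with about $6\sqrt T$ samples. The exact gradient does much worse in the worst case. For large $T$ and a contraction factor $\rho\ge1/2$, the largest relative optimality gap of its stationary points is $\Theta(\min\{1,T\rho^{2T}\})$. For $\rho$ near one, a four-bus feeder has a strict local minimum whose cost is $\Omega(T)$ times optimal.
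\end{abstract}

\section{Introduction}
Distribution feeders rely more and more on inverters to correct voltage deviations. Since most feeders have little real-time communication, each inverter typically sets its reactive power from its own voltage~\cite{farivar,zhu}. Such control has known steady-state limitations~\cite{qu,bolognani}. Its transient performance is governed by the feedback gains, which one would also like to choose locally.

Dong and Cui~\cite{dong} recently made this possible. For a network-wide quadratic cost over $T$ steps, they proved that every bus obtains its exact gradient component by convolving $2T$ of its own voltage samples. They established voltage stability and bounded the gain increments, and they left convergence for the global objective to future work. Two questions follow from their result. How good are the gains at which exact gradient descent stops? And how long a local trajectory is needed to find good gains?

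Existing theory does not settle either question. Gradient descent solves the unstructured linear-quadratic regulator globally~\cite{fazel}, whereas decentralized problems can have exponentially many feasible components~\cite{feng}. Symmetric dynamics are more benign. Xiao, Boyd and Kim~\cite{xiao} showed that the steady-state cost of symmetric averaging is convex in its weights, and Jiang et al.~\cite{jiang} used symmetry to obtain convex individual costs and local gradients in a gain-selection game. These results concern infinite horizons and do not quantify what is lost when a bus records a finite trajectory.

This paper answers both questions in the disturbance-free linear model of~\cite{dong}. With a window of $n$ samples, the best guarantee of any local scheme is a factor $\Theta(1+T/n^2)$. A window of order $\sqrt T$ is therefore necessary and sufficient for a constant factor. The update that attains this bound does not follow the gradient of the cost, and for large $T$ it could not: we construct local minima that are $\Omega(T)$ times too expensive. We also find the horizon at which such minima disappear. Truncating the infinite-horizon cost changes its values by a fraction at most $\rho^{2T}$, but for large $T$ and $\rho\ge1/2$ the worst-case damage to its stationary points is governed by $T\rho^{2T}$.

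Several of our tools are classical. The convexity argument is that of~\cite{xiao}, and the online gradient bound is due to Zinkevich~\cite{zinkevich}. Square-root savings from Chebyshev polynomials are familiar in approximation theory~\cite{newman,sachdeva}, as are lower bounds built on their extremal points~\cite{nemirovsky}. Our feeders are Stieltjes strings with prescribed spectra~\cite{gantmacher}. The new steps are to read a filtered direction as an exact gradient for a perturbed initial state, and to construct the two families of hard feeders.

\textbf{Notation.} Bold symbols are vectors and matrices, $\bm e_i$ is a standard basis vector, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $f[\mu,\nu]:=(f(\mu)-f(\nu))/(\mu-\nu)$, with $f[\mu,\mu]:=f'(\mu)$.

\section{Network Model and Learning Protocol}
This section recalls the gain optimization problem of~\cite{dong} and then specifies what a local learning scheme may observe.

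\subsection{Model}
A radial feeder has a slack bus $0$ and buses $1,\ldots,N$. In the LinDistFlow model, the sensitivity of voltage to reactive power is a matrix $\X\succ0$. Its inverse is the Laplacian of the feeder, weighted by inverse line reactances, with the slack row and column removed. Bus $i$ applies the control $q_{t+1,i}=q_{t,i}-k_i\tilde v_{t,i}$, where $\tilde v_{t,i}$ is its voltage deviation. Under constant loads,
\begin{equation}
\vt_{t+1}=(\Id-\X\K)\vt_t,\qquad \K:=\Diag(\kv).
\label{eq:dyn}
\end{equation}
Put $\uv:=\X^{-1/2}\vt_0$, $\zv_i:=\X^{1/2}\bm e_i$ and
\[
\B(\kv):=\Id-\X^{1/2}\K\X^{1/2}=\Id-\sum_i k_i\zv_i\zv_i^\top .
\]
Then $\B$ is symmetric and $\tilde v_{t,i}=\zv_i^\top\B^t\uv$.

\subsection{Finite-Horizon Gain Optimization}
Let $f(\mu):=\sum_{t=1}^T\mu^{2t}$. The objective is
\begin{equation}
\begin{aligned}
J(\kv)&:=V(\kv)+\tfrac12\sum_i\lambda_ik_i^2,\\
V(\kv)&:=\sum_{t=1}^T\vt_t^\top\X^{-1}\vt_t=\uv^\top f(\B)\uv,
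\end{aligned}
\label{eq:J}
\end{equation}
with all $\lambda_i>0$. The gains range over a box $\calD=\prod_i[k_i^{\min},k_i^{\max}]$. A gain is \emph{fixed} if its interval is a point and \emph{free} otherwise. As in~\cite{dong}, we always assume $\bm0\prec\K\prec2\X^{-1}$ on $\calD$. Equivalently, the \emph{contraction factor} $\max_{\calD}\|\B\|$ is less than one. An \emph{instance} consists of a feeder, such a box, the $\lambda_i$ and $\vt_0$. Its optimal cost is $J^\star:=\min_{\calD}J>0$.

Theorem~1 of~\cite{dong} states that
\begin{equation}
\frac{\partial V}{\partial k_i}=-2\sum_{t=1}^T\sum_{s=0}^{t-1}\tilde v_{s,i}\tilde v_{2t-1-s,i}.
\label{eq:conv}
\end{equation}
The \emph{self-convolution update} is projected gradient descent on $J$ computed through~\eqref{eq:conv}. Its fixed points are the \emph{stationary points} of $J$, namely the $\kv\in\calD$ with $\nabla J(\kv)^\top(\kv'-\kv)\ge0$ for all $\kv'\in\calD$.

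\subsection{Local Learning Schemes}
A \emph{local scheme with window $n$} operates in rounds $m=0,1,\ldots$. Every round starts from the same unknown $\vt_0$ and runs~\eqref{eq:dyn} with gains $\kv^{(m)}\in\calD$. Bus $i$ records $\tilde v_{0,i},\ldots,\tilde v_{n-1,i}$ exactly. It then chooses its next gain as any function, possibly randomized, of all its own records so far. The scheme may know $T$, the feeder, $\calD$ and the $\lambda_i$. The best possible guarantee is
\[
\calR(T,n):=\inf_{\text{schemes}}\ \sup_{\text{instances}}\ \limsup_{M\to\infty}
\sum_{m=0}^{M-1}\frac{\mathbb E\,J(\kv^{(m)})}{MJ^\star}.
\]

\section{Limits of Decentralized Gain Updates}
We state the results and the algorithm here. The proofs are in Sections~\ref{sec:analysis} and~\ref{sec:case} and in the Appendix.

\subsection{The Window--Horizon Tradeoff}
\begin{theorem}
\label{thm:tradeoff}
For every $T\ge1$ and every even $n\ge2$,
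\begin{equation}
\max\Big\{1,\frac{T}{n^2}\Big\}\le\calR(T,n)\le3+\frac{34\,T}{n^2}.
\label{eq:tradeoff}
\end{equation}
If $n\ge6\sqrt T$, then $\calR(T,n)\le1.5$. The lower bound holds on a path with $n+2$ nonslack buses and one free gain. The upper bounds are achieved by Algorithm~\ref{alg:main}, which uses no network model.
\end{theorem}

Thus additional rounds cannot compensate for a short window, and knowledge of the feeder improves the worst case by at most a constant factor.

\subsection{Stationary Points of the Exact Gradient}
Self-convolution uses the window $2T$, which is far longer than Theorem~\ref{thm:tradeoff} requires. The next theorem shows that it nevertheless has no constant-factor guarantee.

\begin{theorem}
\label{thm:stationary}
Let $\rho\in(0,1)$.

(a) In every instance with contraction factor at most $\rho$, every stationary point $\kv$ satisfies
\[
J^\star\ge(1-14\,T\rho^{2T})\,J(\kv).
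\]

(b) There are absolute constants $c>0$ and $T_0$ with the following property. If $T\ge T_0$ and $\rho\ge1/2$, some instance with four nonslack buses, two free gains and contraction factor at most $\rho$ has a strict local minimum $\kv$ on $\calD$ with
\[
J(\kv)\ge(1+c\,T\rho^{2T})\,J^\star .
\]

(c) For every $T\ge2$, some instance with three nonslack buses and one free gain has a strict local minimum on $\calD$ that is not global.
\end{theorem}

For $T\ge T_0$ and $\rho\ge1/2$, parts (a) and (b) show that the worst relative gap $(J-J^\star)/J$ of a stationary point is $\Theta(\min\{1,T\rho^{2T}\})$. Taking $\rho=1-4/T$ gives a cost ratio $\Omega(T)$. In order of magnitude, this is no better than what Theorem~\ref{thm:tradeoff} guarantees with two samples.

The transition is abrupt. Write $\rho^2=e^{-1/\kappa}$ and take $T=\lceil\kappa(\ln\kappa+\ln\ln\kappa+\theta)\rceil$, so that $T\rho^{2T}\to e^{-\theta}$ as $\kappa\to\infty$. For large positive $\theta$, all stationary points are nearly optimal. For large negative $\theta$, some are worse than optimal by a large factor. In both cases $J$ differs from the convex infinite-horizon cost by a vanishing fraction.

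\subsection{Algorithm}
Choose a real $H\in[1,T]$, and set
\[
\gamma:=1-\frac1H,\qquad g(\mu):=\frac{\mu^2}{1-\gamma\mu^2}.
\]
For even $n$, a \emph{filter} is a polynomial $w(z)=\sum_{j<n/2}w_jz^j$. Its \emph{residual} is $\varphi(\mu):=1-(1-\gamma\mu^2)w(\mu^2)$. The filter is \emph{$\eps$-accurate} if
\begin{equation}
H\varphi(\mu)^2\le\eps^2g(\mu)\qquad\text{for all }\mu\in[-1,1].
\label{eq:accurate}
\end{equation}
This condition does not involve the network. In Algorithm~\ref{alg:main}, each bus applies the filter separately to its even and odd samples and multiplies the results.

\begin{algorithm}[t]
\caption{Filtered-Product Gain Update at Bus $i$}
\label{alg:main}
\begin{algorithmic}[1]
\Require Filter $w$, step size $\alpha_i>0$, $\lambda_i$, gain interval, $k_i^{(0)}$
\For{$m=0,1,2,\ldots$}
\State Run with gain $k_i^{(m)}$ and record $\tilde v_{0,i},\ldots,\tilde v_{n-1,i}$
\State $s_i^{\rm even}\gets\sum_jw_j\tilde v_{2j,i}$,\quad $s_i^{\rm odd}\gets\sum_jw_j\tilde v_{2j+1,i}$
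\State $d_i^{(m)}\gets-2s_i^{\rm even}s_i^{\rm odd}+\lambda_ik_i^{(m)}$
\State $k_i^{(m+1)}\gets\Pi_{[k_i^{\min},k_i^{\max}]}\big(k_i^{(m)}-\frac{\alpha_i}{\sqrt{m+1}}d_i^{(m)}\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

The guarantee also allows the initial deviation to change from round to round. Let $J^{(m)}$ be the objective~\eqref{eq:J} for the initial deviation of round $m$.

\begin{theorem}
\label{thm:alg}
Suppose that the filter is $\eps$-accurate with $\eps<1/3$, that~\eqref{eq:dyn} holds within each round, and that the initial deviations are bounded. There is a constant $C$ such that, for all $M\ge1$ and $\kv\in\calD$, Algorithm~\ref{alg:main} satisfies
\[
\sum_{m=0}^{M-1}J^{(m)}(\kv^{(m)})\le\Gamma\sum_{m=0}^{M-1}J^{(m)}(\kv)+C\sqrt M,
\]
where $\Gamma:=\frac{1+\eps}{1-3\eps}\big(0.3+\frac TH\big)$.
\end{theorem}

\section{Optimization Analysis}
\label{sec:analysis}
This section proves Theorem~\ref{thm:alg} and then the two sides of Theorem~\ref{thm:tradeoff}.

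\subsection{Interpretation of the Filtered Direction}
We compare $J$ with the discounted cost
\[
G(\kv;\uv):=\uv^\top g(\B(\kv))\uv+\tfrac12\sum_i\lambda_ik_i^2 .
\]

\begin{lemma}
\label{lem:convex}
For every $\gamma\in[0,1]$ and every $\uv$, the function $G(\cdot\,;\uv)$ is convex on $\calD$. With $\yv:=(\Id-\gamma\B^2)^{-1}\uv$,
\begin{equation}
\frac{\partial G}{\partial k_i}=-2(\zv_i^\top\yv)(\zv_i^\top\B\yv)+\lambda_ik_i .
\label{eq:gradG}
\end{equation}
For $\gamma=1-1/H$ with $1\le H\le T$,
\begin{equation}
G\le J\le(0.3+T/H)\,G .
\label{eq:sandwich}
\end{equation}
\end{lemma}
\begin{pf}
If $\gamma=0$, the first term of $G$ is $\|\B\uv\|^2$, and convexity and~\eqref{eq:gradG} are immediate. Otherwise let $\beta:=\sqrt\gamma$. As in~\cite{xiao},
\begin{equation}
2\gamma\,g(\B)=(\Id-\beta\B)^{-1}+(\Id+\beta\B)^{-1}-2\Id .
\label{eq:partial}
\end{equation}
The matrices $\Id\mp\beta\B$ are positive definite and affine in $\kv$, and $\bm P\mapsto\uv^\top\bm P^{-1}\uv$ is convex on $\bm P\succ0$. This gives convexity. Since $(\Id\mp\beta\B)^{-1}\uv=\yv\pm\beta\B\yv$, the derivative of $\uv^\top(\Id\mp\beta\B)^{-1}\uv$ in $k_i$ is $\mp\beta(\zv_i^\top\yv\pm\beta\zv_i^\top\B\yv)^2$. Adding the two derivatives gives~\eqref{eq:gradG}.

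For~\eqref{eq:sandwich}, put $z:=\mu^2\in(0,1)$. Then
\[
\frac{f(\mu)}{g(\mu)}=1-z^T+\frac1H\sum_{t=1}^Tz^t\ge1 .
\]
Write $z=e^{-x/T}$. Comparison with an integral gives $\frac1T\sum_tz^t\le(1-e^{-x})/x$, so
\[
f(\mu)/g(\mu)\le(1+1/x)(1-e^{-x})+T/H-1 .
\]
The first term tends to $1$ as $x\to0$ and as $x\to\infty$. Its critical point solves $(e^x-1-x)/x^2=1$. The left side is increasing and is below one at $x=1.78$. The critical value is therefore $1+x/(1+x+x^2)$ for some $x>1.78$, which is less than $1.3$.
\end{pf}

Formula~\eqref{eq:gradG} depends on an infinite trajectory. The next lemma shows that a finite filter evaluates it exactly, but at a nearby initial state. Convexity holds for every initial state, so it survives this approximation.

\begin{lemma}
\label{lem:direction}
Let $\bm d$ be the direction of Algorithm~\ref{alg:main} at $\kv\in\calD$, for an $\eps$-accurate filter with $\eps<1$. For every $\kv'\in\calD$,
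\[
\bm d^\top(\kv-\kv')\ge(1-3\eps)G(\kv;\uv)-(1+\eps)G(\kv';\uv).
\]
\end{lemma}
\begin{pf}
Let $\B=\B(\kv)$ and $\hat\uv:=\uv-\varphi(\B)\uv$. Then $(\Id-\gamma\B^2)^{-1}\hat\uv=w(\B^2)\uv$. Moreover, $s_i^{\rm even}=\zv_i^\top w(\B^2)\uv$ and $s_i^{\rm odd}=\zv_i^\top\B w(\B^2)\uv$. By~\eqref{eq:gradG}, $\bm d$ is the gradient at $\kv$ of $G(\cdot\,;\hat\uv)$, with $\hat\uv$ held fixed. Convexity gives
\[
\bm d^\top(\kv-\kv')\ge G(\kv;\hat\uv)-G(\kv';\hat\uv).
\]
Put $a:=G(\kv;\uv)^{1/2}$ and $b:=G(\kv';\uv)^{1/2}$. We have $0\le g\le H$ on $[-1,1]$. For every $\kv''\in\calD$, the triangle inequality and~\eqref{eq:accurate} therefore give
\[
\big|G(\kv'';\hat\uv)^{1/2}-G(\kv'';\uv)^{1/2}\big|\le\sqrt H\,\|\varphi(\B)\uv\|\le\eps a .
\]
Using this at $\kv$ and at $\kv'$,
\[
\begin{aligned}
\bm d^\top(\kv-\kv')&\ge(1-\eps)^2a^2-(b+\eps a)^2\\
&=(1-2\eps)a^2-2\eps ab-b^2 .
\end{aligned}
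\]
The claim follows from $2ab\le a^2+b^2$.
\end{pf}

To prove Theorem~\ref{thm:alg}, note that $|d_i^{(m)}|\le\bar d$ for some $\bar d$, because the initial deviations are bounded. We follow~\cite{zinkevich}. Let $\alpha_{i,m}:=\alpha_i/\sqrt{m+1}$ and $\delta_m:=k_i^{(m)}-k_i$. Projection does not increase distances, so
\[
d_i^{(m)}\delta_m\le\frac{\delta_m^2-\delta_{m+1}^2}{2\alpha_{i,m}}+\frac{\alpha_{i,m}\bar d^2}{2}.
\]
Summation by parts yields
\[
\sum_{m<M}d_i^{(m)}\delta_m\le\sqrt M\Big(\frac{(k_i^{\max}-k_i^{\min})^2}{2\alpha_i}+\alpha_i\bar d^2\Big).
\]
Sum over $i$, apply Lemma~\ref{lem:direction} in each round, and use~\eqref{eq:sandwich} on both sides. This proves Theorem~\ref{thm:alg}.

\subsection{Filter Design}
\begin{lemma}
\label{lem:filter}
For $H>1$ and even $n\ge2$, there is an $\eps$-accurate filter with $\eps=\sqrt{1+s^2}/\sinh s$, where $s:=n/\sqrt H$.
\end{lemma}
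\begin{pf}
Let $U$ be the Chebyshev polynomial of degree $n-1$ defined by $U(\cos\theta)=\sin(n\theta)/\sin\theta$, and set
\[
\varphi(\mu):=\sqrt\gamma\,\mu\,U(\mu)/U(1/\sqrt\gamma).
\]
This is an even polynomial of degree $n$ that equals $1$ at $\pm1/\sqrt\gamma$. It is therefore the residual of a filter. On $[-1,1]$ we have $(1-\mu^2)U^2\le1$ and $U^2\le n^2$, so
\[
(1-\gamma\mu^2)U^2=(1-\mu^2)U^2+\mu^2U^2/H\le1+s^2 .
\]
Write $1/\sqrt\gamma=\cosh\vartheta$ with $\vartheta>0$. Then $\sinh^2\vartheta=1/(H\gamma)$ and $\vartheta\ge\tanh\vartheta=H^{-1/2}$. Hence
\[
U(1/\sqrt\gamma)^2=H\gamma\sinh^2(n\vartheta)\ge H\gamma\sinh^2s .
\]
The two bounds give $H\varphi^2\le g\,(1+s^2)/\sinh^2s$.
\end{pf}

This $\eps$ decreases with $s$. The factor $(1+\eps)/(1-3\eps)$ is below $2.11$ at $s=4$ and below $1.14$ at $s=6$. If $T\ge2$ and $n\ge6$, take $H=\min\{T,n^2/16\}$. Theorem~\ref{thm:alg} gives
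\[
\Gamma\le2.11\big(0.3+\max\{1,16T/n^2\}\big)\le3+34T/n^2,
\]
and $\Gamma\le1.14\cdot1.3<1.5$ when $n\ge6\sqrt T$. If $T=1$ or $n\le4$, take $H=1$ and $w=1$. Then $\eps=0$ and $\Gamma=T+0.3$. This proves the upper bounds of Theorem~\ref{thm:tradeoff}.

The coefficients of the Chebyshev filter can be exponentially large in $n$, so its short window relies on exact measurements. A window of $8T$ samples allows coefficients in $[0,1]$. Take $H=T$ and
\[
w_j=\gamma^j\min\{1,\,2-j/(2T)\},\qquad0\le j<4T .
\]
With $y:=\gamma\mu^2$, the residual is
\[
\varphi=\frac1{2T}\sum_{j=2T+1}^{4T}y^j\le\frac{y^{2T+1}}{2T(1-y)} .
\]
Since $g\ge y/(1-y)$ and $y\le1-1/T$, this filter is $\eps$-accurate with $\eps=e^{-2}/2$. It gives $\Gamma<1.75$.

\subsection{The Lower Bound}
All of our examples use the fact that the end of a path can see any prescribed modes. The following lemma is proved in Appendix~A.

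\begin{lemma}
\label{lem:path}
Let $N\ge2$, let $\mu_1,\ldots,\mu_N\in(-1,1)$ be distinct, and let all $\sigma_a>0$. There are a path feeder $0,1,\ldots,N$, positive gains $\bar\kv$ and an orthonormal basis in which
\[
\bar\B:=\B(\bar\kv)=\Diag(\mu_a),\qquad\zv:=\zv_N=(\sqrt{\sigma_a})_a .
\]
The last gain and the reactance $x_N$ of the last line satisfy
\begin{equation}
\frac1{\bar k_N}=\sum_a\frac{\sigma_a}{1-\mu_a},\qquad
\frac1{x_N}=\sum_a\frac{\bar k_N^2\sigma_a}{(1-\mu_a)^2}.
\label{eq:last}
\end{equation}
\end{lemma}

We construct two initial deviations that look the same throughout the window but call for different gains. Let $n$ be even, let $\theta_j:=j\pi/n$, and let $\zeta>0$ be small. Apply Lemma~\ref{lem:path} to the $n+2$ modes
\[
\mu_j=(1-2\zeta)\cos\theta_j+\zeta\quad(0\le j\le n),\qquad\mu_{n+1}=0 .
\]
Use the weights $\sigma_0=\sigma_n=1/2$, $\sigma_{n+1}=\zeta$ and $\sigma_j=1$ otherwise. In the basis of the lemma, define $\yv$ by $y_j=(-1)^j\sqrt{\sigma_j}$ for $j\le n$ and $y_{n+1}=0$. Discrete cosine orthogonality gives $\sum_{j\le n}\sigma_j(-1)^j\cos(l\theta_j)=0$ for $0\le l<n$. Hence
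\begin{equation}
\zv^\top\bar\B^t\yv=0,\qquad0\le t<n .
\label{eq:hidden}
\end{equation}

Fix all gains at $\bar\kv$ except $k_N=\bar k_N+\eta\xi$, where $\xi\in[-1,1]$. This box is admissible for small $\eta>0$. Define two initial states $\uv^\pm$ by
\[
\bar\B\uv^\pm=\pm\yv,\qquad\zv^\top\uv^\pm=1/\eta .
\]
The first equation determines the coordinates $j\le n$, and the second determines the last one. Since $\B=\bar\B-\eta\xi\zv\zv^\top$,
\begin{equation}
\B\uv^\pm=\pm\yv-\xi\zv .
\label{eq:first}
\end{equation}
Induction with~\eqref{eq:hidden} gives $\B^t(\uv^+-\uv^-)=2\bar\B^{t-1}\yv$ for $1\le t\le n$. It follows that $\zv^\top\B^t\uv^+=\zv^\top\B^t\uv^-$ for $0\le t\le n$ and for every $\xi$. Bus $N$ thus obtains the same records in both instances, whichever gains it tries. Under any local scheme, $\kv^{(m)}$ has the same distribution in both.

Let $J^\pm$ be the two objectives, and let $h(\mu):=\sum_{t=0}^{T-1}\mu^{2t}$. Choose first $\zeta$ small, and then $\eta$ and the $\lambda_i$ small. By~\eqref{eq:first}, $J^\pm$ is then as close as we wish, uniformly in $\xi$, to
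\[
F^\pm(\xi):=\sum_{j=0}^n\sigma_jh(\cos\theta_j)\big(\pm(-1)^j-\xi\big)^2 .
\]
Since $h(\pm1)=T$ and $h\ge1$, we have $F^+(\xi)+F^-(\xi)\ge2(T+1)$ for every $\xi$. On the other hand, the choice $\xi=\pm1$ cancels all even terms of $F^\pm$, including the slow modes $j=0$ and $j=n$. Therefore
\[
F^\pm(\pm1)\le4\sum_{j\text{ odd}}\csc^2\theta_j=n^2 .
\]
The equality follows by applying $\sum_{j=1}^{p-1}\csc^2(j\pi/p)=(p^2-1)/3$ with $p=n$ and $p=n/2$. For sufficiently small parameters we obtain
\[
\frac{J^+(\kv)}{\min J^+}+\frac{J^-(\kv)}{\min J^-}\ge\frac{2T}{n^2}\qquad\text{for all }\kv\in\calD .
\]
Take expectations and average over rounds. One of the two instances has ratio at least $T/n^2$, which completes the proof of Theorem~\ref{thm:tradeoff}.

\section{Case Study: A Four-Bus Feeder}
\label{sec:case}
We now build the example of Theorem~\ref{thm:stationary}(b). Two identical leaf buses start with opposite deviations and overcorrect them, so both should lower their gains. They also share a faint, slowly decaying oscillation. Raising their gains leaves the total energy of this oscillation unchanged but postpones part of it beyond step $T$. The oscillation contributes little to the cost, yet it decides the sign of the gradient.

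Let $T\ge T_0:=6000$, $r:=\min\{\rho,1-4/T\}$ and $\ell:=2T+2$. Then
\begin{equation}
Tr(1-r^2)\ge6,\qquad r^{2T}\ge e^{-9}\rho^{2T}.
\label{eq:r}
\end{equation}
The first bound holds at $r=1/2$ and $r=1-4/T$, and hence between them by concavity. The second follows from $(1-4/T)^{2T}\ge e^{-9}$.

\subsection{The Slow Oscillation}
Apply Lemma~\ref{lem:path} with $(\mu_1,\mu_2,\mu_3)=(-r,-r^2,0)$ and $\sigma_a=\pi_a(1-\mu_a)$, where
\[
\pi_1=\pi_2=\frac15\Big(\frac r{1+r}+\frac{r^2}{1+r^2}\Big)^{-1},\qquad\pi_3=1-2\pi_1 .
\]
Since $1/5\le\pi_1\le3/8$, all $\sigma_a\ge1/5$. By~\eqref{eq:last}, $\bar k_3=1$ and $x_3=5/4$. Set
\[
(b_1,b_2,b_3):=(r,-1,1-r),\qquad c_a:=b_a(1-\mu_a^2),
\]
and take the initial state $u_a:=c_a/\sqrt{\sigma_a}$. At the gains $\bar\kv$, the end bus has trajectory $\sum_ac_a\mu_a^t$. The coefficients satisfy
\begin{equation}
\sum_ab_a=\sum_ab_a\mu_a=0 .
\label{eq:moments}
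\end{equation}
Hence $\zv^\top(\Id\pm\bar\B)^{-1}\uv=\sum_ab_a(1\mp\mu_a)=0$. Changing the end gain adds a multiple of $\zv\zv^\top$ to $\bar\B$, so it does not change $(\Id\pm\B)^{-1}\uv$. By~\eqref{eq:partial} with $\gamma=1$, the infinite-horizon voltage cost takes the same value for all stable end gains, namely
\begin{equation}
E=\sum_a\frac{b_a^2\mu_a^2(1-\mu_a^2)}{\sigma_a}\le15r^4(1-r^2).
\label{eq:E}
\end{equation}

The finite-horizon gradient, however, is large. For any local trajectory of the form $\sum_ac_a\mu_a^t$, formula~\eqref{eq:conv} reads
\begin{equation}
-\frac{\partial V}{\partial k_i}=\sum_{a,a'}c_ac_{a'}f[\mu_a,\mu_{a'}].
\label{eq:loewner}
\end{equation}
Let $Q$ denote this sum for our coefficients. To estimate it, write $f=\chi-1-P\chi$ with $\chi(\mu):=1/(1-\mu^2)$ and $P(\mu):=\mu^\ell$. We have
\[
\begin{aligned}
\chi[\mu,\nu]&=(\mu+\nu)\chi(\mu)\chi(\nu),\\
(P\chi)[\mu,\nu]&=\chi(\mu)P[\mu,\nu]+P(\nu)\chi[\mu,\nu].
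\end{aligned}
\]
By~\eqref{eq:moments}, $\sum_ac_a\chi[\mu_a,\nu]=0$. Thus, for $0\le s<1$,
\[
\begin{aligned}
\Psi(s)&:=\sum_ac_af[\mu_a,-s]=-\sum_ab_aP[\mu_a,-s]\\
&=\sum_{j=2}^{\ell-1}(r^{j+1}-r^{2j})s^{\ell-1-j}\ \ge0 .
\end{aligned}
\]
Summing geometric series gives $\Psi(r)\ge r^\ell(2T-r/(1-r))$ and
\begin{equation}
\Psi(s)\le\frac{r^\ell}{1-s/r},\qquad0\le s<r .
\label{eq:Psi}
\end{equation}
Now $Q=\sum_ac_a\Psi(-\mu_a)$ and $c_3\ge0$. Together with~\eqref{eq:r}, this gives
\begin{equation}
\begin{aligned}
Q&\ge r(1-r^2)\Psi(r)-(1-r^4)\Psi(r^2)\\
&\ge r^\ell\big(2Tr(1-r^2)-6\big)\\
&\ge Tr^{\ell+1}(1-r^2)\ \ge\ 6r^\ell .
\end{aligned}
\label{eq:Q}
\end{equation}
In particular, \eqref{eq:E} implies $Q/E\ge Tr^{2T}/15$.

\subsection{Splitting the End Bus}
Replace bus $3$ by two leaves $3$ and $4$, each joined to bus $2$ by a line of reactance $5/2$. Keep $k_1$ and $k_2$ fixed, and let $k_3,k_4\in[2/5,1/2]$.

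Suppose that $k_3=k_4=k$, and write~\eqref{eq:dyn} as $\X^{-1}(\vt_{t+1}-\vt_t)=-\K\vt_t$. Deviations that agree at the two leaves evolve as on the path with end gain $2k$, and they have the same cost. The vector $\bm e_3-\bm e_4$ satisfies $\X^{-1}(\bm e_3-\bm e_4)=\frac25(\bm e_3-\bm e_4)$. It is therefore $\X^{-1}$-orthogonal to those deviations, has squared $\X^{-1}$-norm $4/5$, and is a closed-loop eigenvector with eigenvalue $1-5k/2$.

At the upper corner $k=1/2$, the eigenvalues of $\X\K$ lie in $[1,1+r]$. Every gain matrix in the box lies between $4/5$ and $1$ times the one at that corner. The eigenvalues of $\B$ thus stay in $[-r,1/5]$, and the contraction factor is at most $\rho$.

As initial deviation, take that of the path, copied to both leaves, plus $p(\bm e_3-\bm e_4)$ with $p:=\sqrt Q/3$. At the upper corner, the leaves have trajectories $\sum_ac_a\mu_a^t\pm p(-1/4)^t$. By~\eqref{eq:loewner}, for $i=3,4$,
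\[
\begin{aligned}
-\frac{\partial V}{\partial k_i}&=Q\pm2p\Psi(1/4)-p^2f'(1/4)\\
&\ge Q-4pr^\ell-p^2\ >\ Q/3 .
\end{aligned}
\]
Here we used~\eqref{eq:Psi}, $f'(1/4)<1$, and $r^\ell\le r^{\ell/2}\le\sqrt{Q/6}$ from~\eqref{eq:Q}. For small $\lambda_i$, both free partial derivatives of $J$ are negative. The upper corner is therefore a strict local minimum.

At this corner, the slow oscillation costs at least $(1-r^{2T})E$ over $T$ steps, and the opposite deviations cost at least $\frac45p^2/16=Q/180$. At the lower corner $k=2/5$, the opposite deviations vanish after one step, so $V\le E$. The ratio of the two voltage costs is at least
\[
1-r^{2T}+\frac{Q}{180E}\ge1+\Big(\frac T{2700}-1\Big)r^{2T}>1+\frac{Tr^{2T}}{5000}.
\]
The strict inequality persists for small $\lambda_i$. By~\eqref{eq:r}, this proves Theorem~\ref{thm:stationary}(b) with $c=e^{-9}/5000$. We have not optimized $c$ or $T_0$. The example establishes worst-case scaling and makes no prediction about the simulations in~\cite{dong}.

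\section{Conclusion}
For linearized radial feeders with exact measurements and constant loads within each round, a local window of $n$ samples can guarantee a cost ratio of order $1+T/n^2$ and no better. A product of two local filters attains this order without a network model. The exact finite-horizon gradient gives nearly optimal stationary points when $T\rho^{2T}$ is small, but for long horizons and slow dynamics it can stop at $\Omega(T)$ times the optimal cost.

Several questions remain. Our bounds place the best ratio for arbitrarily long windows between $1$ and $1.3$. We also do not know whether, on radial feeders, the cost ratio of a stationary point can grow faster than $T$. Finally, it would be useful to determine how measurement noise and load changes within a round alter the tradeoff.

\appendix
\subsection{Proof of Lemma~\ref{lem:path}}
We use the inverse spectral theorem for Jacobi matrices~\cite{deboor}. Given distinct reals $\omega_a$ and positive $\pi_a$ summing to one, there is a symmetric tridiagonal matrix $\bm M$ with negative entries next to the diagonal, eigenvalues $\omega_a$, and orthonormal eigenvectors $\yv_a$ whose last entries are $\sqrt{\pi_a}$.

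Define $\bar k_N$ by~\eqref{eq:last}, and take $\omega_a:=1/(1-\mu_a)$ and $\pi_a:=\bar k_N\sigma_a\omega_a$. Then $\bm M$ is positive definite and irreducible with nonpositive off-diagonal entries, so $\bm M^{-1}$ is entrywise positive. Let $\bm s$ be the positive multiple of $\bm M^{-1}\bm e_1$ with $s_N^2=\bar k_N$, and let $\bm S:=\Diag(\bm s)$. The matrix $\bm S\bm M\bm S$ is tridiagonal with negative entries next to the diagonal. Its first row sum is positive and all its other row sums vanish. It is therefore $\X^{-1}$ for a path with positive reactances.

Set $\bar\K:=\bm S^2$, so that $\X\bar\K=\bm S^{-1}\bm M^{-1}\bm S$. The vectors $\bm\phi_a:=\omega_a^{-1/2}\bm S^{-1}\yv_a$ are $\X^{-1}$-orthonormal eigenvectors of $\Id-\X\bar\K$, with eigenvalues $\mu_a$ and last entries $\sqrt{\sigma_a}$. The required basis consists of the vectors $\X^{-1/2}\bm\phi_a$. Finally,
\[
1/x_N=(\X^{-1})_{NN}=\bar k_N\sum_a\pi_a\omega_a,
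\]
which is the second identity in~\eqref{eq:last}.

\subsection{Proof of Theorem~\ref{thm:stationary}(a)}
We may assume $T\rho^{2T}<1/14$, since otherwise there is nothing to prove. Bernoulli's inequality then gives
\begin{equation}
T(1-\rho^2)\ge1-\rho^{2T}>13/14 .
\label{eq:bern}
\end{equation}
Let $J_\infty$ be the convex cost $G$ with $\gamma=1$. Its tail $\tau:=J_\infty-J=\sum_{t>T}\|\B^t\uv\|^2$ satisfies $0\le\tau\le\rho^{2T}J_\infty$.

Let $\kv$ be stationary, let $\kv'\in\calD$, and put $E:=J_\infty(\kv)$. We claim that
\begin{equation}
J_\infty(\kv')\ge(1-13T\rho^{2T})E .
\label{eq:claim}
\end{equation}
For this we may assume $J_\infty(\kv')\le E$. Write $\uv_s:=\B(\kv)^s\uv$ and $\bm\Delta:=\B(\kv')-\B(\kv)$. Convexity and stationarity give
\[
\begin{aligned}
J_\infty(\kv')-E&\ge\nabla\tau(\kv)^\top(\kv'-\kv)\\
&=\sum_{t>T}\ \sum_{s+s'=2t-1}\uv_s^\top\bm\Delta\uv_{s'} .
\end{aligned}
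\]
We bound the absolute value of this sum using
\[
\|\bm\Delta\|\le2\rho,\quad\|\bm\Delta\uv\|\le2\sqrt E,\quad\sum_{j\ge s}\|\uv_j\|^2\le\rho^{2s-2}E
\]
for $s\ge1$. The terms with $s=0$ or $s'=0$ contribute at most $4E\rho^{2T}/(1-\rho^2)$.

Group the remaining index pairs into rays $\{(s+j,s'+j):j\ge0\}$. By the Cauchy--Schwarz inequality, the ray starting at $(s,s')$ contributes at most $2\rho^{s+s'-1}E$. There are $2T$ rays that start with $s+s'=2T+1$. For each $t\ge T+2$, two more start with $s+s'=2t-1$ and $\min\{s,s'\}=1$. The whole sum is thus at most
\[
\rho^{2T}E\Big(4T+\frac8{1-\rho^2}\Big)\le13T\rho^{2T}E
\]
in absolute value, by~\eqref{eq:bern}. This proves~\eqref{eq:claim}. Since $E\ge J(\kv)$,
\[
J(\kv')\ge(1-\rho^{2T})J_\infty(\kv')\ge(1-14T\rho^{2T})J(\kv).
\]
Minimizing over $\kv'$ completes the proof.

\subsection{Proof of Theorem~\ref{thm:stationary}(c)}
Apply Lemma~\ref{lem:path} with modes $(1/2,-1/2,0)$ and weights $(\zeta,\zeta,1)$. Let $C_T:=\sum_{j=0}^{T-1}4^{-j}$, and take $u_a=c_a/\sqrt{\sigma_a}$ with $(c_1,c_2,c_3)=(1/2,1/2,-C_T)$. The trajectory $a_t:=\zv^\top\bar\B^t\uv$ of the end bus does not depend on $\zeta$. It vanishes at odd times, while $a_0=1-C_T$ and $a_{2j}=4^{-j}$ for $j\ge1$.

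Raise the end gain by $\delta$, and expand
\[
V(\delta)=\sum_{t=1}^T\uv^\top(\bar\B-\delta\zv\zv^\top)^{2t}\uv
\]
in powers of $\delta$. The linear coefficient is zero by~\eqref{eq:conv}, because each product contains a sample at an odd time. The quadratic coefficient is
\[
\sum_{t=1}^T\ \sum_{s+j+s'=2t-2}a_s(\zv^\top\bar\B^j\zv)a_{s'} .
\]
As $\zeta\to0$, the middle factor tends to $1$ for $j=0$ and to $0$ otherwise. The coefficient therefore tends to
\[
\sum_{i+j<T}a_{2i}a_{2j}=\sum_{i+j<T}4^{-i-j}-C_T^2,
\]
which is negative for $T\ge2$. Fix a small $\zeta$, and then a small $\delta_0>0$ such that $V(\delta_0)<V(0)$ and the interval $[\bar k_3,\bar k_3+\delta_0]$ is admissible. For small $\lambda_i$, we still have $J(\delta_0)<J(0)$. However, $J'(0)=\lambda_3\bar k_3>0$, so the lower endpoint is a strict local minimum that is not global.

\end{document}
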